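# Task Order Alone Eliminates Forgetting Above a Critical Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network avoid forgetting simply by meeting its tasks in a good order? We answer this question for a linear student with $d$ inputs and $k$ outputs, trained once on each of $P$ random tasks that share a teacher. A random order leaves a relative error of about $e^{-P/d}$. We prove that the optimal order undergoes a phase transition when $P$ is comparable to the number of weights $dk$. Below the transition its error is still $e^{-\Theta(P/d)}$, whereas above it a polynomial-time algorithm gains the best possible further factor $(P!)^{-\Theta(1/(dk))}$, so that the error vanishes in high dimension at fixed $P/d$. This gain is unavailable to ordering rules that use input similarity alone, and it disappears if every task is stopped short of convergence.

## 1. Introduction

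A network trained on one task after another tends to lose what it learned first (McCloskey & Cohen, 1989). The usual remedies modify the learner, for instance through replay or regularization. A different possibility is to leave the learner alone and change only the order of the tasks.

Li & Hiratani (2025) made this a precise optimization problem. In a linear teacher-student model, they expressed the final error through an input and an output similarity matrix, with the order entering through a triangular part of the former. A perturbation analysis led them to two rules: move from atypical to typical tasks, and keep neighboring tasks dissimilar. Their analysis does not determine how good the optimal order is. Ordering might only reduce forgetting by a modest factor, or it might close the whole gap between sequential and joint training.

Here we determine the optimal error, up to constants in the exponent, on both sides of a phase transition for random tasks with a common teacher. Let $\alpha=P/d$ be the number of tasks per input dimension. Joint training has zero error, while a random order has an error that stays positive as $d\to\infty$ at any fixed $\alpha$. We show that there is a finite critical load $\alpha_c(k)$, with

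$$\max(2,k/2)\le\alpha_c(k)\le Ck,$$

above which one pass in the optimal order has vanishing error. A constant number of tasks per weight is therefore both necessary and sufficient for ordering to replace joint training. For $\alpha\ge Ck$, the gain is as large as a count of the $P!$ orders permits.

The construction rests on timing. As training proceeds, the residual of a task that is still waiting fluctuates, so the position of that task sets the size of its update. We schedule each task at a moment when its update has a value prescribed in advance, with the prescribed updates adding up to the teacher. We also show that the effect requires knowledge of the targets and training to convergence, and that it occurs within the parameterization studied by Li and Hiratani.

## 2. Related Work

Bell & Lawrence (2022) observed that dissimilar neighbors reduce forgetting. Lin et al. (2023) and Cao et al. (2026) analyzed order effects for particular similarity patterns. The closest work is Li & Hiratani (2025), whose objective we minimize.

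Evron et al. (2022) identified continual linear regression with a product of projections, that is, with the Kaczmarz method. Tsipory et al. (2025) asked whether ordering by itself can mitigate forgetting and what an optimal order is. They compared greedy and optimal orders for tasks of rank $d-1$, and showed that single-pass greedy orders can fail in general.

For random selection, Strohmer & Vershynin (2009) proved linear convergence, and Dereziński & Dong (2026) report an $O(1/t)$ bound on the last-iterate residual. Steinerberger (2022) and Oswald & Zhou (2017) proved the existence of good projection sequences and good reorderings. Nutini et al. (2016) analyzed greedy selection, and Haddock & Needell (2019) studied its initial speed-up on Gaussian systems. Measured relative to the untrained network, none of these bounds tends to zero after $O(d)$ projections in our setting.

Our proofs borrow several techniques. Sequential conditioning of a Gaussian matrix comes from Bolthausen (2014) and Bayati & Montanari (2011). Passing to a planted instance is common in random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008). Dyadic splitting was used for orderings of random tournaments by de la Vega (1983) and for triangular truncation by Oswald (1994). Tracking volumes in rotation-invariant matrix products goes back at least to Newman (1986).

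## 3. Limits of Task-order Dependence

### 3.1. Model Setting

Task $\mu$ has a unit input direction $a_\mu\in\mathbb R^d$ and a target $b_\mu\in\mathbb R^k$. A student $W\in\mathbb R^{d\times k}$ has error $\epsilon_\mu[W]=\|b_\mu-W^Ta_\mu\|^2$ on this task. Gradient descent run to convergence performs the update

$$W\leftarrow W+a_\mu(b_\mu-W^Ta_\mu)^T. \tag{1}$$

We start from $W=0$ and learn each task once, in an order $\pi$. The final error $\epsilon_f(\pi)$ is the sum of all $P$ task errors at the end.

Let $A$ and $B$ have rows $a_\mu^T$ and $b_\mu^T$ in training order. Put $C^{in}=AA^T$ and $C^{out}=BB^T$, and let $C^{in,U}$ be the strictly upper triangular part of $C^{in}$. The vectors $b_\mu-W^Ta_\mu$ used in Eq. 1 are the rows of $(I+C^{in,U})^{-T}B$. Hence

$$\epsilon_f=\left\|(C^{out})^{1/2}\left(I-(I+C^{in,U})^{-1}C^{in}\right)\right\|_F^2. \tag{2}$$

This is the expression in Theorem 3.1 of Li & Hiratani (2025). Our results can thus be read as statements about their objective, with $d$ and $k$ the ranks of the two similarity matrices.

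We draw the $a_\mu$ independently and uniformly from the unit sphere. The targets are $b_\mu=W_*^Ta_\mu$, where $W_*=\sqrt{d/k}\,O$ and $O$ is a fixed $d\times k$ matrix with orthonormal columns. The untrained student then has expected error one per task. We write

$$\alpha=P/d,\qquad \mathcal E(\pi)=\epsilon_f(\pi)/P,\qquad \mathcal E^*=\min_\pi\mathcal E(\pi).$$

Throughout, $c$ and $C$ denote positive constants, absolute unless stated otherwise, and "whp" means with probability tending to one as $d\to\infty$.

By Eq. 1, the final weights satisfy $W_*-W=Q_\pi W_*$, where

$$Q_\pi=(I-a_{\pi(P)}a_{\pi(P)}^T)\cdots(I-a_{\pi(1)}a_{\pi(1)}^T).$$

The relative distance to the teacher is $D(\pi)=\|Q_\pi O\|_F^2/k$. It is comparable to $\mathcal E(\pi)$ (Appendix A.1). For an order chosen independently of the tasks, $\mathbb E D=(1-1/d)^P\approx e^{-\alpha}$.

### 3.2. Analysis of the Optimal Error $\mathcal E^*$

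Our main result describes the two phases.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for $k\le d/2$ and $2d\le P\le d^2$, the following hold whp.*

*(a) If $\alpha\le ck$, then*
$$e^{-C\alpha}\le\mathcal E^*\le Ce^{-c\alpha}.$$

*(b) If $\alpha\ge Ck$, then*
$$\exp\Big[-C\alpha\Big(1+\frac{\log P}{k}\Big)\Big]\le\mathcal E^*\le\exp\Big[-c\alpha\Big(1+\frac{\log P}{k}\Big)\Big].$$
*An order achieving the upper bound is found by a randomized algorithm using polynomially many real arithmetic operations.*

The lower bounds are proved in Appendix A.3 and the upper bounds in Appendix B.5. The additional term $\alpha\log P/k$ is asymptotic to $\log(P!)/(dk)$, the information in the order divided by the number of weights. In phase (a) this information cannot be exploited. In phase (b) a constant fraction of it becomes accuracy.

For fixed $k$, let $\alpha_c(k)$ be the infimum of those $\alpha>1$ for which $\mathcal E^*\to0$ in probability when $P=\lfloor\alpha d\rfloor$. Appending tasks cannot increase $D$, so the error vanishes at every load above $\alpha_c(k)$.

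**Theorem 3.2.** *For every $k\ge1$, we have $\max(2,k/2)\le\alpha_c(k)\le Ck$. If $1<\alpha<\max(2,k/2)$, then whp $\mathcal E^*$ exceeds a positive constant depending only on $\alpha$ and $k$.*

The upper bound follows from Theorem 3.1(b), and the rest is proved in Appendix A.3. The data determine the teacher as soon as $\alpha\ge1$, whatever the value of $k$. The transition is therefore a property of sequential training.

## 4. Task-order Optimization

### 4.1. Ordering by Timing

The upper bound comes from repeated use of the following result, in which $x$ is one column of the current weight error.

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Given a fixed $x\in\mathbb R^d$ and $Kd$ independent uniform task directions, a randomized polynomial-time algorithm finds whp an order with*
$$\|Q_\pi x\|^2\le d^{-1/11}\|x\|^2.$$
*The success probability is uniform in $x$.*

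A pass ends at zero exactly when $x$ is a sum of multiples of the task directions, with each direction orthogonal to the sum of the terms after it. We meet these conditions approximately with two kinds of tasks.

The *drivers* are about $d^{1/10}$ tasks with large coefficients. They are few enough to be almost orthogonal, so their conditions are nearly automatic. Their span, however, is tiny. The *carriers* are $4d$ tasks with small coefficients. They span the whole space, but each imposes a real constraint. The proof in Appendix B combines them in three steps.

1. **Timing.** As the drivers are learned, the overlap of a waiting carrier with the rest of the sum moves like a Brownian motion. We learn the carrier when this overlap is close to zero.
2. **Screening.** Some Brownian paths stay away from zero for too long. The drivers' contribution to each path is known in advance, so we accept as carriers only tasks whose paths return often. This costs a constant factor in the number of tasks.
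3. **Steering.** Timing can be analyzed when the carriers' coefficients are independent Gaussians. A preliminary stage turns the direction of $x$ into a random direction with the required law.

### 4.2. Impact of Target Information

The construction uses the targets. In contrast, the periphery-to-core and max-path rules, as defined for the linear model, use only $C^{in}$. If the teacher $O$ is uniformly random, the teacher-averaged error of such a rule is

$$\bar{\mathcal E}(\pi)=\|AQ_\pi\|_F^2/P,$$

which corresponds to $C^{out}=C^{in}$ in Eq. 2.

**Theorem 4.2.** *Fix $\alpha>1$. Whp, $\min_\pi\bar{\mathcal E}(\pi)\ge c$ and*
$$\max_\pi\bar{\mathcal E}(\pi)-\min_\pi\bar{\mathcal E}(\pi)\le C\sqrt{(\log d)/d},$$
*with constants depending on $\alpha$.*

For these tasks, every rule based on input similarity alone is thus asymptotically equivalent to a random order.

### 4.3. Impact of Incomplete Training

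Early stopping of gradient flow, or a quadratic penalty toward the previous weights, multiplies the update in Eq. 1 by a factor $\eta_\mu<1$. Both are meant to reduce forgetting, but they remove the transition.

**Theorem 4.3.** *Fix $\alpha>1$ and $\eta<1$. Whp, every order and every choice of factors $\eta_\mu\in[0,\eta]$ give $\mathcal E\ge c(\alpha,\eta)>0$.*

Theorems 4.2 and 4.3 are proved in Appendix A.4.

## 5. Application to Tasks with Identical Targets

So far the diagonal of $C^{out}$ equals one only on average. Li and Hiratani derive their rules for $C^{out}=\mathbf 1\mathbf 1^T$ and $C^{in}_{\mu\nu}=m+\delta M_{\mu\nu}$. The elimination of forgetting also occurs within this family. Let the $u_\mu$ be independent uniform unit vectors in $\mathbb R^d$, and set

$$C^{in}_{\mu\nu}=m+(1-m)\langle u_\mu,u_\nu\rangle,\qquad m=\frac1{d+1},\qquad C^{out}=\mathbf 1\mathbf 1^T. \tag{3}$$

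Both are correlation matrices.

**Theorem 5.1.** *Fix $\alpha\ge C$, and let $\mathcal E=\epsilon_f/P$ be given by Eqs. 2 and 3. For large $d$, a random order has $\mathbb E\mathcal E\ge ce^{-\alpha}$. A randomized polynomial-time algorithm finds whp an order with $\mathcal E\le Cd^{-1/11}$.*

The advantage of the optimal order over a random one therefore grows at least as a power of the number of tasks. The proof is in Appendix B.6.

## 6. Discussion

For random compatible tasks, choosing the order makes one pass of plain fine-tuning asymptotically as accurate as joint training, once there is a large enough constant number of tasks per weight. With too few tasks, no order does so. The successful orders depend on the timing of each task relative to all the others, which a first-order expansion in the similarities does not capture.

### Limitations

We locate $\alpha_c(k)$ only up to a constant factor, and the constant in the upper bound is large. In particular, we do not know whether $\alpha_c(1)=2$. The student is linear, the inputs are isotropic, and the tasks share a solution. Conflicting targets and a mean correlation of order one are not covered. The algorithm needs exact knowledge of all tasks in advance, so it shows what ordering can achieve but is not a cheaper substitute for joint training.

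---

## A. Analysis of the Limits of Task Ordering

### A.1. Preliminaries

We use three standard facts.

- **(F1)** The singular values of an $N\times n$ standard Gaussian matrix, $N\ge n$, lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. For independent isotropic rows of bounded sub-Gaussian norm, the same holds with $C\sqrt n+t$ and $1-2e^{-ct^2}$ (Vershynin, 2012, Corollary 5.35 and Theorem 5.39).
- **(F2)** The singular values of a matrix formed by $w\le d$ independent uniform unit vectors lie within $(C\sqrt w+t)/\sqrt d$ of one, with probability at least $1-2e^{-ct^2}$ (ibid., Theorem 5.58).
- **(F3)** A function of $A$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$. This follows from the tensorized logarithmic Sobolev inequality for spheres (Ledoux, 2001, Chapter 5).

Multiplying the $a_\mu$ by independent $\chi_d$ lengths makes them standard Gaussian. For $P\le d^2$, these lengths are whp all $(1+o(1))\sqrt d$. Since $\mathcal E(\pi)=\|AQ_\pi O\|_F^2/(\alpha k)$, (F1) gives whp

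$$cD(\pi)\le\mathcal E(\pi)\le CD(\pi)\quad\text{for all }\pi. \tag{4}$$

The constants are absolute for $\alpha\ge2$. For fixed $\alpha\in(1,2)$ they depend on $\alpha$.

Given unit vectors $a_1,\dots,a_T$ and a start $x_0$, let $x_t=x_{t-1}-\delta_ta_t$ with $\delta_t=\langle a_t,x_{t-1}\rangle$. A *trial path* is any sequence with $y_0=x_0$ and $y_t-y_{t-1}$ parallel to $a_t$. Its *defects* are $\zeta_t=\langle a_t,y_t\rangle$.

**Lemma A.1.** *We have $\|x_T\|^2=\|x_0\|^2-\sum_t\delta_t^2$ and $\|x_T-y_T\|^2\le\sum_t\zeta_t^2$.*

*Proof.* The first claim is Pythagoras' theorem. For the second, write
$$x_t-y_t=(I-a_ta_t^T)(x_{t-1}-y_{t-1})-\zeta_ta_t,$$
and note that the two terms are orthogonal. ∎

### A.2. Counting Distinguishable Orders

For a sequence of tasks, let $L$ be the strictly lower triangular part of its Gram matrix. Put $\rho(w)=\sqrt{(w/d)\log(eP/w)}$, which is increasing on $[1,P]$.

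**Lemma A.2.** *Let $P\ge d$. Whp, for every $w\le P$ with $\rho(w)\le1$, every sequence of at most $w$ distinct tasks has $\|L\|\le C\rho(w)$.*

*Proof.* Apply (F2) with $t^2=Cw\log(eP/w)$. Take a union bound over the at most $(eP/w)^w$ subsets of size $w$, and then over $w$. Except with probability $O(1/P)$, each of their Gram matrices is within $C\rho(w)$ of the identity.

Now halve the sequence repeatedly. This writes $L$ as a sum over levels $j\ge0$ of block diagonal matrices. Each block at level $j$ is an off-diagonal part of the Gram matrix of at most $\lceil w2^{-j}\rceil$ tasks. Level $j$ therefore has norm at most $C2^{-j/2}\sqrt{1+j}\,\rho(w)$. Summing over $j$ gives the claim. ∎

**Lemma A.3.** *For each integer $M$ with $2\alpha\log(eM)\le M$, there is a fixed family of at most $M^P$ orders such that whp every $\pi$ has some $\pi'$ in the family with*
$$\|Q_\pi-Q_{\pi'}\|\le\Delta_M:=C\sqrt{\alpha\log(eM)/M}.$$

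*Proof.* Cut $\pi$ into at most $M$ consecutive blocks of size at most $w=\lceil P/M\rceil$. Sort each block by task index to obtain $\pi'$. There are at most $M^P$ possible results. If $w=1$, then $\pi'=\pi$. Otherwise $\rho(w)^2\le2\alpha\log(eM)/M$.

Let $(L_\pi)_{\mu\nu}=\langle a_\mu,a_\nu\rangle$ if $\nu$ precedes $\mu$, and zero otherwise. Starting from $x$, the steps under $\pi$ satisfy $(I+L_\pi)\delta=Ax$ and $\|\delta\|\le\|x\|$. Taking the same steps in the order $\pi'$ gives a trial path that ends at $Q_\pi x$ and has defect vector $(L_\pi-L_{\pi'})\delta$. By Lemma A.1,
$$\|Q_\pi-Q_{\pi'}\|\le\|L_\pi-L_{\pi'}\|.$$
The matrix on the right is block diagonal, so Lemma A.2 applies to each block. ∎

**Lemma A.4.** *Let $b=(d-k)/2$ and $0<p\le b-1$. For a fixed order and any $\beta>0$,*
$$\Pr(D(\pi)\le\beta)\le\beta^{kp}\exp\Big(\frac{Pkp}{b-p}\Big).$$

*Proof.* Let $X_t$ be the image of $O$ after $t$ projections. Step $t$ multiplies $\det(X^TX)$ by $1-\|\Pi a_t\|^2$, where $\Pi$ projects onto the column space of $X_{t-1}$. Given the past, this factor has law $\mathrm{Beta}(b,k/2)$. The logarithm of its moment of order $-p$ is

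$$\log\frac{\Gamma(b-p)\Gamma(b+k/2)}{\Gamma(b)\Gamma(b+k/2-p)}=\int_0^{k/2}\!\!\int_0^p(\log\Gamma)''(b-p+u+v)\,dv\,du\le\frac{kp}{b-p}.$$

Here we used $(\log\Gamma)''(y)\le2/y$ for $y\ge1$. By the arithmetic-geometric mean inequality, $\det(X_P^TX_P)\le D(\pi)^k$. Markov's inequality applied to $\det(X_P^TX_P)^{-p}$ finishes the proof. ∎

### A.3. Proof of the Lower Bounds in Theorems 3.1 and 3.2

By Eq. 4, it suffices to bound $D$. For $k\le d/2$, Lemma A.4 with $p=d/8$ gives

$$\Pr(D(\pi)\le\beta)\le\beta^{kd/8}e^{kP}. \tag{5}$$

**Theorem 3.1(b).** Take $\beta=\exp[-16\alpha(1+(\log P)/k)]$. The sum of Eq. 5 over all $P!$ orders is at most $e^{-P}$.

**Theorem 3.1(a).** Take $\beta=e^{-32\alpha}$, so that the bound in Eq. 5 is $e^{-3kP}$. Let $M=\lceil e^{C_1\alpha}\rceil$, with the absolute constant $C_1$ large enough that Lemma A.3 applies and $\Delta_M\le\sqrt\beta/2$. If $\alpha\le k/C_1$, the family has at most $e^{2kP}$ members. Whp all of them have $D>\beta$, and then every order has $D\ge\beta/4$.

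**The range $1<\alpha<k/2$.** Choose $p=p_0d$ with $\alpha/k<p_0<1/2$. Lemma A.4 gives the bound $\beta^{kp_0d}C_2^P$, where $C_2$ depends on $k$ and $p_0$. Take $\beta=4\Delta_M^2$. The union bound over the family is
$$\big[(C_2M)^\alpha\beta^{kp_0}\big]^d.$$
Since $kp_0>\alpha$, this tends to zero for a large fixed $M$. Hence whp every order has $D\ge\Delta_M^2$.

**The range $1<\alpha<2$.** Let $x$ be a column of $O$, and put $S=A^TA$. By Lemma A.1, $x-Q_\pi x=A^T\delta$ with $\|\delta\|\le1$. Thus $\|S^{-1/2}(x-Q_\pi x)\|\le1$, and

$$\|Q_\pi x\|\ge\lambda_{\min}(S)^{1/2}\big(\|S^{-1/2}x\|-1\big).$$

For a $P\times d$ standard Gaussian matrix $G$, the quantity $1/(x^T(G^TG)^{-1}x)$ has the law of the squared distance from one column to the span of the others, which is $\chi^2_{P-d+1}$. Hence $x^TS^{-1}x\to1/(\alpha-1)$ in probability. With (F1), whp every order satisfies

$$\|Q_\pi x\|\ge(\sqrt\alpha-1)\big((\alpha-1)^{-1/2}-1\big)-o(1).$$

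The limit on the right is positive. ∎

### A.4. Proof of Theorems 4.2 and 4.3

**Theorem 4.2.** Fix an order, and let $Q$ and $Q'$ be the products for inputs $A$ and $A'$. Write $Q_{>t}$ and $Q'_{<t}$ for the partial products after and before step $t$. Telescoping gives

$$Q-Q'=\sum_tQ_{>t}\big[a_t(a_t'-a_t)^T+(a_t'-a_t)a_t'^T\big]Q'_{<t}.$$

By the identity in Lemma A.1, the matrix with rows $a_t'^TQ'_{<t}$ has norm at most one. The same identity for the reversed order bounds the matrix with columns $Q_{>t}a_t$. Hence $\|Q-Q'\|_F\le2\|A-A'\|_F$.

It follows that $\|AQ\|_F$ is $C(\alpha)$-Lipschitz on the set $\{\|A\|\le\sqrt\alpha+2\}$. This set is invariant under reordering and contains $A$ whp. Extend the function to all inputs with the same Lipschitz constant. By (F3) and a union bound over the $P!$ orders, whp all values $\|AQ_\pi\|_F$ lie within $C\sqrt{\log d}$ of one number. They are also at most $C\sqrt d$, which gives the stated range of $\bar{\mathcal E}$.

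For a fixed order, $\mathbb E\|Q\|_F^2=d(1-1/d)^P$, and $\|Q\|_F$ concentrates by (F3). With (F1), this gives the lower bound for that order and hence for all orders. ∎

**Theorem 4.3.** Choose $\varepsilon\in(0,1)$ with $r:=\eta(1+2\varepsilon)/(1-\varepsilon)<1$. By Lemma A.2, whp every order splits into at most $M=M(\alpha,\varepsilon)$ consecutive blocks with $\|L\|\le\varepsilon$. The input matrix $A_0$ of a block then has $\|A_0\|^2\le1+2\varepsilon$.

Starting the block at an error vector $x$, the steps obey $\delta=\mathrm{diag}(\eta_\mu)(A_0x-L\delta)$. Therefore $\|A_0^T\delta\|\le r\|x\|$, and the block leaves an error of norm at least $(1-r)\|x\|$. Thus $D\ge(1-r)^{2M}$. The argument for Eq. 4 converts this into a bound on $\mathcal E$. ∎

## B. Analysis of the Timing Construction

We assume that $d$ is large, and $\tilde O$ hides powers of $\log d$.

### B.1. The Timing of a Single Carrier

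We first study an idealized carrier. The absolute constants $\lambda\le1/2$, $j_0\ge2$ and $\kappa\le1/4$ are fixed below, in that order. Put

$$q=\lfloor d^{1/10}\rfloor,\qquad J=\lceil\lambda^{-1}\log q\rceil,\qquad n=qJ+1,\qquad h_j=e^{-\lambda j}(1-e^{-\lambda}).$$

Define $1=s_0>s_1>\dots>s_n=0$ by

$$s_{jq+l}=e^{-\lambda j}-h_jl/q\qquad(0\le j<J,\ 0\le l\le q).$$

*Window* $j$ is the interval $[e^{-\lambda(j+1)},e^{-\lambda j}]$. It has length $h_j$ and is divided into $q$ equal steps.

Let $H$ be a standard Brownian motion. Call window $j$ *close* if $|H|\le\sqrt{h_j}$ at both endpoints. By scaling, its probability $p_\lambda$ does not depend on $j$. Requiring the value at the left endpoint and the increment each to be at most $\sqrt{h_j}/2$ in size shows that $p_\lambda\ge c\sqrt\lambda$.

Call $H$ *admissible* if, for every $j_0\le j\le J$, at least $p_\lambda j/4$ windows with index in $[j/2,j)$ are close. The sequence $e^{\lambda j/2}H(e^{-\lambda j})$ is a stationary ergodic Gaussian autoregression. By the ergodic theorem, the number of close windows in $[j/2,j)$ is almost surely $(p_\lambda/2+o(1))j$. We may therefore fix $j_0=j_0(\lambda)$ so that $H$ is admissible with probability at least $1/2$, for every $J$.

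From now on $H$ is conditioned to be admissible, and $F$ is an independent Brownian motion. Given $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{n-1}\ge0$, define

$$\tau=\min\big\{1\le t<n:\ |H(s_t)+\kappa F(\theta_{t-1})|\le\sqrt{s_t}/q\big\}, \tag{6}$$

with $\tau=\infty$ if there is no such $t$. The term $H$ will describe the drivers, and $\kappa F$ the other carriers that are still waiting.

Call $\theta$ a *clock* if $|\theta_t-\Pr(\tau>t)|\le1/d$ for every $t$. Since $\Pr(\tau>t)$ depends only on $\theta_0,\dots,\theta_{t-1}$, a clock can be defined recursively. One can also be computed whp in polynomial time, by estimating each probability from $d^3$ simulations and taking running minima.

**Lemma B.1.** *The constants can be chosen so that every clock satisfies $\Pr(\tau=t)\le2/q$ for $1\le t<n$, and $\theta_{n-1}\le Cq^{-4}$.*

*Proof.* After conditioning on admissibility, the density of $H(s_t)$ is at most $2/\sqrt{2\pi s_t}$. This gives the first claim.

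For the second, we need a hitting estimate. Let $\beta$ be a standard Brownian bridge, and let $y_1,\dots,y_q\in[-2,2]$ be arbitrary. We claim that, for an absolute $c_0>0$,

$$\Pr\big(|\beta(l/q)+y_l|\le1/q\text{ for some }l\big)\ge c_0. \tag{7}$$

Let $Z$ count these events over $q/4\le l\le3q/4$. Each has probability between $c/q$ and $C/q$. For $l<l'$ in this range, the variance of $\beta(l'/q)$ given $\beta(l/q)$ is at least $(l'-l)/(4q)$. The two events thus occur together with probability at most $Cq^{-2}\sqrt{q/(l'-l)}$. Hence $\mathbb EZ\ge c$ and $\mathbb EZ^2\le C$, and Eq. 7 follows from the Cauchy–Schwarz inequality.

Fix $j_0\le j\le J$ and put $j'=\lceil j/2\rceil$. Condition on $F$ and on the values of $H$ at the window endpoints. The bridges of $H$ inside the windows remain independent Brownian bridges, because admissibility involves only the endpoints. Suppose that

$$\kappa\sup_{\theta\le\theta_{j'q}}|F(\theta)|\le\sqrt{h_j}.$$

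In a close window $i\in[j',j)$, the process in Eq. 6 then has the form $\sqrt{h_i}(\beta(l/q)+y_l)$ with $|y_l|\le2$. Its tolerance is at least $\sqrt{h_i}/q$. By Eq. 7, each such window independently contains a hit with probability at least $c_0$. The reflection principle bounds the probability that the supposition fails, so

$$\theta_{jq}\le e^{-c_0p_\lambda j/4}+2\exp\Big(-\frac{h_j}{2\kappa^2\theta_{j'q}}\Big)+\frac1d. \tag{8}$$

Since $p_\lambda\ge c\sqrt\lambda$, we can fix $\lambda$ with $c_0p_\lambda\ge16\lambda$. Then set $\Lambda=3e^{4\lambda j_0}$ and $\kappa^2=(1-e^{-\lambda})/(8\Lambda)$.

We prove $\theta_{jq}\le\Lambda e^{-4\lambda j}$ by induction. This is trivial for $j\le j_0$. For larger $j$, the hypothesis gives $\theta_{j'q}\le\Lambda e^{-2\lambda j}$. The middle term in Eq. 8 is then at most $2\exp(-4e^{\lambda j})\le e^{-4\lambda j}$. The first term is also at most $e^{-4\lambda j}$, and so is the last, because $e^{-4\lambda J}\ge e^{-2}q^{-4}\ge1/d$. This closes the induction. Taking $j=J$ proves the lemma. ∎

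### B.2. Adaptive Queries to a Gaussian Matrix

The next lemma will show that the actual carriers behave like independent copies of Eq. 6.

Let $G$ be an $N\times d'$ standard Gaussian matrix, independent of a $\sigma$-field $\mathcal F$, with $n<\min(N,d')$. For $t=0,\dots,n-1$, choose $\ell_t\in\mathbb R^N$ as a function of $\mathcal F$ and $\xi_0,\dots,\xi_{t-1}$. It must have length one or zero and be orthogonal to the earlier $\ell_r$. Let $\Pi_t$ project onto the span of $\ell_0,\dots,\ell_t$, and draw a fresh $\xi_t^0\sim\mathcal N(0,I_N)$.

If $\ell_t=0$, set $v_t=0$ and $\xi_t=\xi_t^0$. Otherwise, write the component of $G^T\ell_t$ orthogonal to the earlier $v_r$ as $\chi_tv_t$, with $\chi_t>0$ and $\|v_t\|=1$, and set

$$\xi_t=(I-\Pi_t)Gv_t+\Pi_t\xi_t^0.$$

**Lemma B.2.** *The $\xi_t$ are independent $\mathcal N(0,I_N)$ vectors, independent of $\mathcal F$. If $\ell_t\ne0$, then $\chi_t^2$ is, given the past, chi-square with between $d'-n$ and $d'$ degrees of freedom, and*

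$$G^T\ell_t=\chi_tv_t+\sum_{r<t}\langle\xi_r,\ell_t\rangle v_r,\qquad Gv_t=\chi_t\ell_t+(I-\Pi_t)\xi_t. \tag{9}$$

*Proof.* Before step $t$, we have revealed $G^T\ell_r$ and $Gv_r$ for $r<t$. Inductively, the compression of $G$ to the orthogonal complements of these $\ell_r$ and $v_r$ is conditionally standard Gaussian. The vector $\chi_tv_t$ is its row in direction $\ell_t$. Given this row, $(I-\Pi_t)Gv_t$ is one column of the remaining rows, so it is standard Gaussian on the range of $I-\Pi_t$. What remains is again standard Gaussian. This proves the distributional claims.

For $r<t$, the vector $G^T\ell_r$ lies in the span of $v_0,\dots,v_r$, so $\ell_r^TGv_t=0$. This gives the second identity in Eq. 9. Applying it at the earlier steps gives $\langle G^T\ell_t,v_r\rangle=\langle\xi_r,\ell_t\rangle$ whenever $v_r\ne0$, which is the first. ∎

### B.3. Ordering a Planted Instance

Let $e_1,\dots,e_n$ be orthonormal drivers with span $E$, and put

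$$S_t=\sum_{r>t}\sqrt{s_{r-1}-s_r}\;e_r.$$

For $g\sim\mathcal N(0,I_d)$, the sequence $\langle g,S_t\rangle$ is a Brownian motion sampled at the times $s_t$. Let $N=4d$. The carriers $g_1,\dots,g_N$ are independent standard Gaussian vectors, each conditioned so that $H_i(s_t):=\langle g_i,S_t\rangle$ is admissible.

Put $d'=d-n$ and $\nu=\kappa/\sqrt{Nd'}$. For an independent $z\sim\mathcal N(0,I_N)$, define the planted vector

$$V=S_0+\nu\sum_{i=1}^Nz_ig_i. \tag{10}$$

**Lemma B.3.** *Whp one can order the drivers and carriers, in polynomial time, so that the product $Q$ of their projections satisfies $\|QV\|^2\le C(\log d)/q$.*

*Proof.* Let $G$ have as rows the components of the carriers in $E^\perp$. Admissibility involves only the components in $E$. Thus $G$ is standard Gaussian and independent of $\mathcal F=\sigma(z,\Pi_Eg_1,\dots,\Pi_Eg_N)$.

**The order.** Fix a clock $\theta$. For $r\le t$, define $c_{tr}(\theta)\ge0$ by

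$$c_{tr}(\theta)^2=\theta_t^2/\theta_r-\theta_t^2/\theta_{r-1}.$$

The second term is omitted for $r=0$, and $c_{tr}=0$ if $\theta_t=0$. By telescoping, these are the Cholesky coefficients of the matrix $(\theta_{\max(t,t')})$.

We construct sets $R_t$ of waiting carriers, starting from $R_0=\{1,\dots,N\}$. Given $R_t$, let $u_t=N^{-1/2}z\odot\mathbf 1_{R_t}$, where $\odot$ is the entrywise product. Let $\ell_t$ be the next Gram–Schmidt vector of $u_0,\dots,u_t$, or zero if $u_t$ is in the previous span. Obtain $\xi_t$ as in Lemma B.2, and put

$$F_i(\theta_t)=\sum_{r\le t}c_{tr}(\theta)\,\xi_{r,i}.$$

Define $\tau_i$ by Eq. 6 from $H_i$ and $F_i$, and let $R_{t+1}=\{i:\tau_i>t+1\}$. This uses only $\xi_0,\dots,\xi_t$, as Lemma B.2 requires.

Let $I_t=\{i:\tau_i=t\}$. The order is

$$e_1,\ I_1,\ e_2,\ I_2,\ \dots,\ I_{n-1},\ e_n,$$

with each batch sorted by index. The carriers in $R_{n-1}$ come last and cannot increase the norm.

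By Lemma B.2, the $F_i$ are independent Brownian motions sampled at the $\theta_t$, independent of $\mathcal F$. Consequently, *the $\tau_i$ are independent copies of $\tau$, and they are independent of $z$.*

**Typical events.** Put $\hat\theta_t=\|u_t\|^2$ and $Y_t=\nu\sum_{i\in R_t}z_ig_i$. Standard Gaussian tail bounds show that, whp and for all indices:

- the numbers $z_i$, $\xi_{t,i}$, $\langle g_i,e_r\rangle$, $\chi_t-\sqrt{d'}$ and $\|g_i\|-\sqrt{d'}$ are $O(\sqrt{\log d})$;
- the norms $\|z\|$, $\|\xi_t\|$ and $\|G\|$ are $O(\sqrt d)$.

Conditioning on admissibility at most doubles a tail probability for a single carrier. Next, Lemma B.1 with the Chernoff and Bernstein inequalities gives, whp and for all $t$,

$$|I_t|\le3N/q,\qquad|\hat\theta_t-\theta_t|=\tilde O(d^{-1/2}). \tag{11}$$

Finally, whp and for all $r$ and $t$,

$$|\langle\xi_r,\ell_t\rangle|=\tilde O(1),\qquad|\langle e_r,Y_t\rangle|=\tilde O(d^{-1/2}). \tag{12}$$

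To see this, condition on all $|z_i|$, $\xi_r$ and $\Pi_Eg_i$. The signs of the $z_i$ remain independent and uniform, while the sets $R_t$ are fixed. Moreover, $\ell_t=\mathrm{sign}(z)\odot\bar\ell_t$, where $\bar\ell_t$ is a fixed vector of norm at most one. Both quantities in Eq. 12 are therefore sums with independent signs, and Hoeffding's inequality applies.

**Interference between carriers.** For $\ell_t\ne0$, Eq. 9 gives

$$(GG^T-d'I)\ell_t-\sqrt{d'}\,\xi_t=(\chi_t^2-d')\ell_t+(\chi_t-\sqrt{d'})\xi_t-\chi_t\Pi_t\xi_t+G\sum_{r<t}\langle\xi_r,\ell_t\rangle v_r.$$

By Eq. 12 and the tail bounds above, the right side has norm $\tilde O(\sqrt{nd})$.

Since $\langle u_t,u_{t'}\rangle=\hat\theta_{\max(t,t')}$, we have $u_t=\sum_{r\le t}c_{tr}(\hat\theta)\ell_r$, with zero coefficient whenever $\ell_r=0$. The function $(a,b)\mapsto a^2/b$ is Lipschitz on $0\le a\le b$. Hence Eq. 11 implies $|c_{tr}(\hat\theta)-c_{tr}(\theta)|=\tilde O(d^{-1/4})$. Define

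$$f_t=\nu(GG^T-d'I)(z\odot\mathbf 1_{R_t})=\frac{\kappa}{\sqrt{d'}}(GG^T-d'I)u_t.$$

Combining these estimates, we obtain

$$\sum_{i=1}^N\big(f_{t,i}-\kappa F_i(\theta_t)\big)^2=\tilde O(n^2d^{1/2}). \tag{13}$$

**The defects.** Consider the trial path that starts at $V$ and removes each term of Eq. 10 when its task is learned. The defect at driver $e_t$ is $\langle e_t,Y_{t-1}\rangle$. By Eq. 12, the squares of these defects sum to $\tilde O(n/d)$.

For a carrier $i\in I_t$, the defect multiplied by $\|g_i\|$ equals

$$\begin{aligned}
&\big[H_i(s_t)+\kappa F_i(\theta_{t-1})\big]+\big[f_{t-1,i}-\kappa F_i(\theta_{t-1})\big]+\langle g_i,\Pi_EY_{t-1}\rangle\\
&\qquad+\nu z_i\big(d'-\|g_i\|^2\big)-\nu\sum_{i'\in I_t,\ i'<i}z_{i'}\langle g_i,g_{i'}\rangle.
\end{aligned}$$

We divide each of the five terms by $\|g_i\|$, square it, and sum over all batches.

1. The first term contributes $O(q^{-2})$, by Eq. 6.
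2. The second contributes $\tilde O(n^3d^{-1/2})=\tilde O(d^{-1/5})$, by Eq. 13.
3. The third contributes $\tilde O(n^2/d)$, by Eq. 12.
4. The fourth contributes $\tilde O(1/d)$.
5. Within a batch, the fifth is $-L$ applied to the vector $(\nu z_i\|g_i\|)_{i\in I_t}$. The squared norms of these vectors sum to $O(1)$. The carriers can be realized by rejection sampling, whp within a pool of $10d$ independent tasks. Lemma A.2 for that pool and Eq. 11 give $\|L\|^2\le C(\log q)/q$. The contribution is $O((\log q)/q)$.

After $e_n$, the trial path is at $Y_{n-1}$. By Lemma B.1 and Eqs. 11 and 12,

$$\|Y_{n-1}\|^2\le\|\Pi_EY_{n-1}\|^2+\nu^2N\|G\|^2\hat\theta_{n-1}=O(1/q).$$

Lemma A.1 now gives the claim. ∎

### B.4. Proof of Theorem 4.1

It remains to turn a given error vector into a planted one.

**Lemma B.4.** *For every $\varphi_0>0$ there is a constant $K_1$ with the following property. Let $x$ and $v$ be unit vectors with $|\langle x,v\rangle|\le1/20$, and let $\varphi\in[\varphi_0,1]$. Among $K_1d$ independent Gaussian tasks, one can select whp a sequence that takes $x$ to a nonzero vector at angle $\varphi+O(d^{-1/2})$ from $v$. The selection commutes with orthogonal transformations.*

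*Proof.* Let $\hat x$ be the direction of the current vector. Scan the tasks, and apply $g$ if

$$1\le\langle g,\hat x\rangle\le2,\qquad\langle g,v\rangle\le-1,\qquad d/2\le\|g\|^2\le2d.$$

Stop when the angle is first at most $\varphi$. As long as $\langle\hat x,v\rangle\in[-1/20,\cos\varphi_0]$, each task is accepted with conditional probability at least $c(\varphi_0)>0$.

Projecting $\hat x$ along an accepted task raises its $v$-component by at least $1/(2d)$. Renormalizing divides by a number in $[\sqrt{1-8/d},1]$, which lowers that component by at most $1/(4d)$. The cosine thus grows by at least $1/(4d)$ at each acceptance, so $5d$ acceptances suffice. They occur whp within $K_1d$ trials. Each step turns $\hat x$ by $O(d^{-1/2})$, which bounds the overshoot. ∎

**Choosing drivers and carriers.** Normalize $x$, and give the tasks independent $\chi_d$ lengths. After applying one uniformly random orthogonal transformation to everything, we may assume that $x$ is uniform on the sphere and independent of the tasks.

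Take the first $n$ tasks as drivers, and let $e_1,\dots,e_n$ be their Gram–Schmidt vectors. Take the next $N$ admissible tasks as carriers. Whp this requires scanning at most $10d$ tasks. Reserve $K_1d$ further tasks for Lemma B.4, with $\varphi_0=\kappa/10$. In total, $K=K_1+11$ suffices.

**Decomposing the planted law.** Regard $\Sigma=\nu^2G^TG$ as an operator on $E^\perp$. By (F1), whp the singular values of $G$ lie in $[0.9\sqrt d,\,4\sqrt d]$. On this event, $\Sigma\succeq\frac{\kappa^2}{9d}\Pi_{E^\perp}$. Consider

$$V_0\sim\mathcal N\Big(S_0,\ \Sigma-\frac{\kappa^2}{9d}\Pi_{E^\perp}\Big),\qquad V'=V_0+\frac\kappa3Z,$$

where $Z\sim\mathcal N(0,I_d/d)$ is independent. Given the drivers and carriers, $\Pi_{E^\perp}V'$ has law $\mathcal N(0,\Sigma)$, which is the law of $\nu G^Tz$.

Put $v=V_0/\|V_0\|$ and write

$$V'=\|V'\|(\cos\varphi\;v+\sin\varphi\;\omega), \tag{14}$$

with $\omega$ a unit vector orthogonal to $v$. Given the drivers, the carriers and $(V_0,\|V'\|,\varphi)$, the vector $\omega$ is uniform on the unit sphere of $v^\perp$. Whp we have $1\le\|V_0\|\le2$, $\|V'\|\ge1/2$ and $\tan\varphi=\kappa/(3\|V_0\|)+o(1)$. In particular, $\varphi\in[\kappa/10,1]$.

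**Realizing the law by training.** The algorithm samples only $(V_0,\|V'\|,\varphi)$. It then runs Lemma B.4 from $x$ on the reserved tasks. The condition $|\langle x,v\rangle|\le1/20$ holds whp, because $x$ is uniform and independent of $v$. Let $x'$ be the output. Define $\omega$ as the direction of the component of $x'$ orthogonal to $v$. If the procedure fails or its hypotheses do not hold, draw $\omega$ uniformly instead.

The joint law of $x$ and the reserved tasks is invariant under orthogonal transformations fixing $v$, and so is the event of success. Hence $\omega$ has exactly the conditional law required in Eq. 14. Defining $V'$ by that equation gives it exactly the law above, and whp

$$\big\|x'/\|x'\|-V'/\|V'\|\big\|=O(d^{-1/2}).$$

Now draw $z$ from $\mathcal N(0,I_N)$ conditioned on $\nu G^Tz=\Pi_{E^\perp}V'$. If the singular value event failed, draw it unconditionally. Then $z$ is standard Gaussian and independent of the drivers and carriers, so Lemma B.3 applies to the vector $V$ in Eq. 10. Moreover,

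$$V-V'=\Pi_EY_0-\tfrac\kappa3\Pi_EZ$$

has norm $\tilde O(\sqrt{n/d})$ whp. Since $\|x'\|\le1$ and $\|Q\|\le1$, the order from Lemma B.3 gives

$$\|Qx'\|\le2\|QV\|+\tilde O(\sqrt{n/d}).$$

**Returning to the actual drivers.** Whp each normalized driver is within $\tilde O(\sqrt{n/d})$ of its Gram–Schmidt vector. Using the actual drivers therefore changes $Q$ by $\tilde O(n^{3/2}d^{-1/2})$ in norm. We append all unused tasks, which cannot increase the error. The final squared norm is $O((\log d)/q)$, which is at most $d^{-1/11}$ for large $d$. Every step uses polynomially many arithmetic operations and Gaussian samples. ∎

### B.5. Proof of the Upper Bounds in Theorem 3.1

Learn the first $\lfloor P/2\rfloor$ tasks in index order. Each step multiplies the squared norm of a given error column by at most $1-1/(4d)$, with conditional probability at least $1/2$. By the Chernoff bound and a union bound over columns, whp all squared norms shrink by a factor $e^{-c\alpha}$. With Eq. 4, this proves (a).

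For (b), the algorithm first recovers $W_*$ from $A$ and $B$. It splits the remaining tasks into $M=\lfloor\alpha/(2K)\rfloor$ blocks of size $Kd$, leaving any extra tasks for the end. In each block, it applies Theorem 4.1 to a column that has had the fewest successful blocks so far. The other columns do not grow.

Each block is independent of the past and fails with conditional probability $o(1)$. By Markov's inequality, whp at least $M/2$ blocks succeed. If $\alpha\ge Ck$, every column then receives at least $\lfloor M/(2k)\rfloor\ge c\alpha/k$ successes. Hence

$$D\le e^{-c\alpha}d^{-c\alpha/k}.$$

Since $\log P\le2\log d$, Eq. 4 gives (b). ∎

### B.6. Proof of Theorem 5.1

Eq. 3 is realized in $\mathbb R^{d+1}$ by $a_\mu=(\sqrt m,\sqrt{1-m}\,u_\mu)$ and $b_\mu=1$. The teacher is $e_0/\sqrt m$, where $e_0$ is the first coordinate vector. The rows $a_\mu/\sqrt m$ are isotropic and sub-Gaussian. For $\alpha\ge C$, (F1) therefore gives Eq. 4 with $D=\|Q_\pi e_0\|^2$. A random order has $D\le1$ and $\mathbb ED=(1-m)^P\to e^{-\alpha}$, which proves the first claim.

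**Removing the common coordinate.** Start from the error $e_0$. Let $\hat x$ be the current direction, and put $y=\langle\hat x,e_0\rangle$. While $y>0$, scan the tasks and apply a task if $r=\langle a_\mu,\hat x\rangle/\sqrt m$ lies in $[1/2,3/2]$.

We have $r=y+\sqrt{1-y^2}\,Z$, where $Z$ is $\sqrt d$ times a coordinate of a uniform unit vector. The task is accepted whenever $Z\in[1/2,1]$, which has probability at least $c$. Acceptance changes $y$ to

$$\frac{y-mr}{\sqrt{1-mr^2}}=y-m\Big(r-\frac{yr^2}2\Big)+O(m^2)\le y-\frac m4.$$

Whp, after $O(d)$ trials the error is $(y_0,x')$ with $|y_0|=O(1/d)$ and $\|x'\|\le1$.

**Applying Theorem 4.1.** Multiply $Kd$ fresh task directions by independent uniform signs $\sigma_\mu$, which does not change their projections. The vectors $u_\mu'=\sigma_\mu u_\mu$ are uniform and independent of the signs. Apply Theorem 4.1 to $x'$ and the $u'_\mu$. Index these tasks in the resulting order, and let $\delta_t$ be the steps. They are independent of the signs, and $\sum_t\delta_t^2\le1$.

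In $\mathbb R^{d+1}$, take the trial path that subtracts $\delta_t\sigma_ta_t/\sqrt{1-m}$ at step $t$. Its last $d$ coordinates follow the trajectory from Theorem 4.1 exactly. Its first coordinate is

$$y_t=y_0-d^{-1/2}\sum_{r\le t}\sigma_r\delta_r,$$

so $\mathbb Ey_t^2=O(1/d)$. The defects are $\sqrt m\,y_t$, and the expected sum of their squares is $O(1/d)$. By Lemma A.1 and Markov's inequality, the final squared norm is whp at most $Cd^{-1/11}$. Appending the unused tasks and applying Eq. 4 completes the proof. ∎
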